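# Optimal Rates for Teaching Invariance to Arbitrarily Many Unknown Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A student can learn to ignore unidentified shortcuts by imitating a teacher that sees only privileged mediators. The generalization bounds of Zapzalka and Makar for this method, TIPMI, cover one binary shortcut. They also depend on the student's worst-group disagreement with the teacher, which is left unbounded. We determine how small this disagreement can be made when the shortcuts act on an unknown $d$-dimensional subspace of the features. A linear student fitted to differences of same-label examples attains disagreement of order $\min\{\sqrt{d/n},\,n^{-1/4}\}$, plus a multiple of its approximation error. This holds for any number of shortcuts, including those perfectly correlated with the label and those absent from training. We prove that this oracle inequality is optimal up to constants for every $d$, and that $n^{-1/4}$ is optimal for unrestricted $d$ even with an exactly linear teacher. In contrast, TIPMI with any preset ridge penalty has worst-case error bounded away from zero.

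## 1 Introduction

Predictors often rely on shortcuts, which are features whose association with the label does not survive deployment. Consider a model that diagnoses arthritis from knee radiographs. The scanner, the exposure and the side markers may each be associated with the diagnosis. A training set shows few of their combinations, and a new hospital will present others.

Zapzalka and Makar address this problem with a *mediator*, such as a set of joint measurements, that is recorded only during training. Their method TIPMI fits a teacher to the mediator and distills it into a student that reads the image. Their Propositions 2 and 3 bound the student's out-of-distribution generalization error. These results have two limitations. **(1)** They treat a single binary shortcut, and the authors leave multiple shortcuts open. **(2)** They are conditional on the worst-group disagreement $\tau$ between student and teacher. Distillation minimizes the average disagreement, and $\tau$ cannot be measured without shortcut labels.

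We remove both limitations for norm-bounded linear students, the class in their Proposition 3. We use two additional assumptions: the shortcuts act on their own unknown subspace, and the label is not a linear function of the mediator's features. We show that neither can be dropped.

We make three contributions. **(1)** We introduce *paired distillation* and bound its worst-group disagreement, with no dependence on group probabilities or on the ambient dimension (Theorem 1). This gives an end-to-end risk bound that holds for all shortcut shifts at once. **(2)** We prove matching lower bounds for all learners, linear or not (Theorem 2). **(3)** We show that a change of method is needed, because ridge-regularized TIPMI fails when there are many weak shortcuts (Proposition 1).

## 2 Related Work

**Privileged information and distillation.** Teaching with training-only features goes back to Vapnik & Vashist (2009) and Lopez-Paz et al. (2016). Dao et al. (2021) and Xia & Wainwright (2024) bound a student's error under the training distribution. Converting such a bound to the worst group costs a power of the smallest group probability. Yamamoto & Wainwright (2026) obtain minimax rates for kernel students of biased teachers. Kannangara & Dutta (2026) reweight distillation using generated counterfactuals and compare gradient ratios.

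**Shortcut learning.** Veitch et al. (2021), Makar et al. (2022) and Zheng & Makar (2022) use observed shortcut labels, and the last of these allows several shortcuts. Zhou et al. (2026) give local minimax rates for recovering an invariant subspace from diverse environments. Alavi (2026) analyzes multiple shortcuts given label-preserving edits. Bai et al. (2025) bound target risk through a linear predictor's weight on an unstable subspace, as we do. They need pairs of inputs with the same content whose differences span that subspace, and their rate depends on the ambient dimension. To our knowledge, no earlier finite-sample guarantee covers arbitrarily many unobserved shortcuts from one environment, with neither edits nor overlap.

**Techniques.** Differencing within classes is the fixed-effects idea of panel regression (Mundlak, 1978). Park et al. (2019) distill relations between examples, and Heinze-Deml & Meinshausen (2021) penalize variation within groups that share an identity. Our pairs share only a label. Lemma 2 is a standard leave-one-out argument (Forster & Warmuth, 2002; Mourtada & Rosasco, 2022). Our lower bounds turn posterior uncertainty into a test-time perturbation, as Schmidt et al. (2018) do for adversarial examples.

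## 3 Preliminaries

### 3.1 Problem Setting

We use the anti-causal model of Zapzalka and Makar. The label is $Y\in\{\pm1\}$ and the mediator is $M$. The shortcuts $V$ take values in an arbitrary space. The features $X$ lie in a separable Hilbert space, for example the output space of a frozen network. The family $\mathcal P$ consists of the laws
$$P(X\mid M,V)\,P(M\mid Y)\,P(Y)\,P_t(V\mid Y),$$
where the last factor is arbitrary and the others are fixed.

The learner receives $n\ge3$ independent draws of $(X,M)$ from each class of a source $P_s\in\mathcal P$. It never sees $V$. Unconditional moments refer to the source with its two classes weighted equally.

Teachers $g(M)$ and students $f(X)$ output real logits, and teachers are square-integrable. We write $R_t(f)$ for the risk under $P_t$, for a loss that is $L$-Lipschitz in the logit. The risk $R(g)$ of a teacher is constant on $\mathcal P$.

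**Definition 1.** *Let $P_{vy}$ be the law of $(X,M)$ when $V=v$ and $Y=y$. The worst-group disagreement is*
$$\tau(f,g)=\sup_{v,y}\ \mathbb E_{P_{vy}}|f(X)-g(M)|.$$

The supremum includes groups with source probability zero.

### 3.2 The Shortcut Subspace

Zapzalka and Makar interpret $X$ as an orthogonal sum of a mediator part and a spurious part. We make this interpretation an assumption.

**Assumption 1.** *We have $\|X\|\le B$ in every group. There is an unknown orthogonal projection $\Pi$ of rank at most $d\in\{1,2,\dots,\infty\}$ such that $Z=(I-\Pi)X$ and $S=\Pi X$ are independent given $(M,V)$. The conditional law of $Z$ depends only on $M$, and that of $S$ only on $V$.*

It follows that $S$ is independent of $(M,Z)$ given $Y$. The shortcuts may be dependent, continuous and nonlinear in their joint effect. An example is $S=\sum_{j\le d}V^{(j)}\Delta_j$, with each $\Delta_j$ orthogonal to the mediator's features.

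For a vector $w$, define
$$\varphi_w=g(M)-\langle w,Z\rangle,\qquad \sigma^2(w)=\tfrac12\sum_y\operatorname{Var}(\varphi_w\mid Y=y).$$
When $\Pi\theta=0$, the quantity $\sigma(\theta)$ measures how well the invariant student $\langle\theta,X\rangle$ approximates the teacher within classes.

**Assumption 2.** *There is $\gamma\in(0,1]$ with $\operatorname{Var}(\varphi_w)\le\sigma^2(w)/\gamma$ for all $w$.*

Equivalently, $\operatorname{Corr}(\varphi_w,Y)^2\le1-\gamma$. Since $\operatorname{Cov}(\varphi_w,Y)=\operatorname{Cov}(\varphi_w,\mathbb E[Y\mid M])$, Cauchy–Schwarz shows that $\gamma=\mathbb E\operatorname{Var}(Y\mid M)$ is admissible whenever it is positive.

An *instance* is a family, a source and a teacher satisfying both assumptions. Our rates are expressed through
$$\rho=\frac1{\gamma n}+\min\Big\{\frac dn,\ \frac1{\sqrt{\gamma n}}\Big\}.$$

## 4 Enforcing Invariance to Many Shortcuts

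### 4.1 An insufficient solution: matching the teacher's outputs

The linear TIPMI student with L2 regularization minimizes
$$\sum_{i=1}^{2n}\big(g(M_i)-\langle w,X_i\rangle-b\big)^2+\Lambda\|w\|^2. \tag{1}$$
We read $\Lambda=0$ as the limit $\Lambda\downarrow0$.

**Proposition 1.** *Fix $n$, $\Lambda\ge0$ and $A>0$. There is an instance with $\gamma=3/4$, finitely many binary shortcuts and all groups of positive probability, such that $g(M)=\langle\theta,X\rangle$ with $\|\theta\|=A$ and the minimizer of (1) has $\mathbb E\,\tau\ge AB/20$.*

The proof is in Appendix A. The teacher's output is correlated with the label, so the shortcuts help to predict it. The penalty then spreads weight onto them.

### 4.2 Paired distillation

Within a class, the shortcuts carry no information about the teacher's output. We therefore fit only differences within classes.

**Teacher (Step 1).** Train $g$ by any method on separate data. We regard it as fixed.

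**Student (Step 2).**

1. In each class, form $N=\lfloor(n-1)/2\rfloor\ge n/4$ disjoint pairs, chosen independently of the data. Keep one further example $(X_y,M_y)$ aside.
2. For the $i$th pair $(X,M),(X',M')$, set $x_i=(X-X')/2$ and $t_i=(g(M)-g(M'))/2$.
3. Let $\hat w$ minimize
$$J(w)=\sum_{i=1}^{2N}(t_i-\langle w,x_i\rangle)^2+\Lambda\|w\|^2.$$
4. Output $\hat f(x)=\langle\hat w,x\rangle+\frac12\sum_y\big(g(M_y)-\langle\hat w,X_y\rangle\big)$.

As with TIPMI, only one model is deployed.

## 5 Theory

Section 5.1 reduces generalization to the size of $\tau$. Section 5.2 bounds $\tau$, and Section 5.3 shows that the bound is optimal.

### 5.1 Generalization is controlled by the disagreement

The conditional bounds of Zapzalka and Makar extend to arbitrary shortcuts without our two assumptions. Let $\Delta_{vv'}=\sum_yP(y)(\mathbb E_{P_{vy}}X-\mathbb E_{P_{v'y}}X)$, and let $\Pi_\Delta$ project onto the closed span of these vectors. Let $\kappa$ be the infimum of $\sup_{v,v'}\langle u,\Delta_{vv'}\rangle$ over unit vectors $u$ in that span.

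**Proposition 2.** *(i) For all $f$, $g$ and $P_t\in\mathcal P$, we have $|R_t(f)-R(g)|\le L\tau(f,g)$. Hence $|R_t(f)-R_s(f)|\le2L\tau(f,g)$.*

*(ii) Suppose $\kappa>0$, $\|(I-\Pi_\Delta)X\|\le B_\parallel$ and $\|\Pi_\Delta X\|\le B_\perp$. On $n$ points, the students $f=\langle w,\cdot\rangle$ with $\|w\|\le A$ and $\tau(f,g)\le\tau_0$ have Rademacher complexity at most $(AB_\parallel+2\tau_0B_\perp/\kappa)/\sqrt n$.*

For one binary shortcut, $\kappa$ is their $\|\Delta\|$. This extension is routine and follows the argument of Makar et al. (2022). The main difficulty is to make $\tau$ small.

### 5.2 Controlling the disagreement

**Theorem 1.** *On every instance, paired distillation with $\Lambda=4B^2\gamma n\rho$ satisfies*
$$\mathbb E\,\tau(\hat f,g)^2\ \le\ \inf_{\theta:\,\Pi\theta=0}\Big\{\frac{31\,\sigma^2(\theta)}\gamma+500\,\rho\,B^2\|\theta\|^2\Big\}.$$
*The same bound holds for $\mathbb E(2B\|\Pi\hat w\|)^2$. With $\Lambda=4B^2\sqrt n$, which uses neither $d$ nor $\gamma$, both bounds hold with $\rho$ replaced by $1/(\gamma\sqrt n)$.*

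The proofs for Sections 5.1 and 5.2 are in Appendix B. The teacher may be nonlinear, and $P_s(V\mid Y)$ is unrestricted. In particular, $V=Y$ is allowed. Changing $S$ moves the student's output by at most $2B\|\Pi\hat w\|$, so the second bound is a uniform form of approximate counterfactual invariance.

We can also account for the cost of learning the teacher.

**Corollary 1.** *Suppose that the labels are balanced and that $M=WX$ for an unknown linear map with $\|W\|\le1$ and $W\Pi=0$. Let Assumptions 1 and 2 hold for linear teachers. Let $R^*$ be the least risk of a teacher $\langle\beta,M\rangle$ with $\|\beta\|\le A$. Fit such a teacher by empirical risk minimization on $n$ further examples per class, and distill it with $\Lambda=4B^2\gamma n\rho$. Then*
$$\mathbb E\Big(\sup_{P_t\in\mathcal P}R_t(\hat f)-R^*\Big)_+\le25\,LAB\sqrt\rho .$$

For one shortcut direction, the bound is $O(LAB/\sqrt{\gamma n})$ and contains no $\tau$. When $\gamma n\ge1$, it is $O(LAB(\gamma n)^{-1/4})$ however many shortcuts there are.

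### 5.3 The rate is optimal

A *learner* is any possibly randomized map from the sample and the teacher to a measurable function of $X$. It may know $d$, $\gamma$, $A$ and $B$.

**Theorem 2.** *There is a universal constant $c>0$ such that the following hold whenever $1/n\le\gamma\le3/4$.*

*(a) Let $d$ be arbitrary and $C\ge1$. Suppose that a learner satisfies $\mathbb E\,\tau^2\le C\sigma^2(\theta)/\gamma+\rho'B^2\|\theta\|^2$ on every instance, for every $\theta$ with $\Pi\theta=0$. Then $\rho'\ge c\rho/C$.*

*(b) Let $d\le1/\gamma$ or $d\ge73n$. For every learner and every $A>0$, there is an instance with balanced labels, $M=\langle e,X\rangle$ for a unit vector $e\in\ker\Pi$, and $g(M)=AM$, on which*
$$\mathbb E\,\tau(\hat f,g)\ge c\,AB\sqrt\rho.$$
*If $AB\le1$, the same holds for $\mathbb E(\sup_tR_t(\hat f)-R(g))_+$ under the logistic loss.*

The proofs for this section are in Appendix C. Part (a) shows that the remainder in Theorem 1 has the right joint dependence on $n$, $d$ and $\gamma$, with no logarithmic gap. Part (b), applied with $2n$ examples per class, matches Corollary 1 for few shortcuts and for many. In particular, with an unrestricted number of shortcuts, the minimax disagreement with a linear teacher is of order $AB(\gamma n)^{-1/4}$.

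Taking $\gamma=1/n$ shows that Assumption 2 cannot be dropped. The mediator and Assumption 1 are needed as well.

**Proposition 3.** *In each of the following cases, every learner has $\mathbb E\,\tau\ge AB/4$ on some problem with $\|X\|\le B$, $\mathbb E\operatorname{Var}(Y\mid M)=3/4$, $g(M)=\langle\theta,X\rangle$ and $\|\theta\|=A$.*

*(i) Assumption 1 holds with $d=1$, but the sample omits the mediators.*

*(ii) There are $d$ binary shortcuts, $n\le2^{d-2}$, and the decomposition in Assumption 1 is not required.*

## 6 Conclusion

Privileged mediators suffice to learn a predictor that is robust to arbitrarily many unknown shortcuts, including unseen ones. Fitting within-class differences achieves this at the optimal rate, which slows from $n^{-1/2}$ to $n^{-1/4}$ as the shortcut subspace grows.

**Limitations and Future Work.** The upper bound concerns linear students on fixed features, and it excludes shortcuts that affect the mediator. For exactly linear teachers and $1/\gamma\ll d\ll n$, we do not determine the minimax rate. Optimality in that range is in the sense of Theorem 2(a). The constructions for Theorem 2 use real-valued shortcuts, and Proposition 1 does not cover data-dependent penalties. We have not tested the method empirically.

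## References

A. Alavi. Peel, don't whack: Partial coverage, imperfect validators, and intervention-based shortcut mitigation. arXiv:2611.28701, 2026.

R. Bai, E. Currie, Y. Ji, M. Kim, Z. Zhou, and D. Inouye. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, 2025 (revised version).

T. Dao, G. Kamath, V. Syrgkanis, and L. Mackey. Knowledge distillation as semiparametric inference. *ICLR*, 2021.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.

C. Heinze-Deml and N. Meinshausen. Conditional variance penalties and domain shift robustness. *Machine Learning*, 2021.

D. Kannangara and S. Dutta. Do student LLMs inherit OOD robustness? arXiv:2609.22566, 2026.

D. Lopez-Paz, L. Bottou, B. Schölkopf, and V. Vapnik. Unifying distillation and privileged information. *ICLR*, 2016.

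M. Makar et al. Causally motivated shortcut removal using auxiliary labels. *AISTATS*, 2022.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.

Y. Mundlak. On the pooling of time series and cross section data. *Econometrica*, 1978.

W. Park, D. Kim, Y. Lu, and M. Cho. Relational knowledge distillation. *CVPR*, 2019.

L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 2009.

V. Veitch, A. D'Amour, S. Yadlowsky, and J. Eisenstein. Counterfactual invariance to spurious correlations. arXiv:2106.00545, 2021.

E. Xia and M. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364, 2024.

K. Yamamoto and M. Wainwright. Residual-as-teacher: Mitigating bias propagation in student–teacher estimation. arXiv:2603.25466, 2026.

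D. Zapzalka and M. Makar. Teaching invariance using privileged mediation information. OpenReview 8ZLhuo32Kz.

J. Zheng and M. Makar. Causally motivated multi-shortcut identification and removal. *NeurIPS*, 2022.

Y. Zhou et al. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

## A Section 4.1 Proofs

*Proof of Proposition 1.* Put
$$\beta=\frac B2,\qquad \delta^2=\min\Big\{\frac12,\ \frac{\Lambda+\beta^2}{(2n+1)\beta^2}\Big\},\qquad a=\beta\delta.$$
Let $M=aY$ with probability $3/4$ and $M=-aY$ otherwise, and let $g=AM$. Given $Y$, let $V\in\{\pm1\}^d$ have independent coordinates of mean $\delta Y$. Set $X=(M,\beta V/\sqrt d)$. Both assumptions hold, with $\gamma=3/4$.

Let $w_1$ be the student's weight on $M$, and let $w_2=\langle w,(0,\mathbf 1/\sqrt d)\rangle$. The errors in the groups $v=\mathbf 1$ and $v=-\mathbf 1$ differ by the constant $2\beta w_2$. Within a group, the error takes two values at distance $2a|A-w_1|$, each with probability at least $1/4$. Hence
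$$\tau\ge\max\{\beta|w_2|,\ a|A-w_1|/2\}.$$

Let $d\to\infty$ with $n$ fixed. Almost surely, the Gram matrix $K$ converges to the positive definite matrix with entries
$$M_iM_j+a^2Y_iY_j+\beta^2(1-\delta^2)1\{i=j\}.$$
The solution of (1) is $w=\sum\alpha_iX_i$, where $(K+\Lambda I)\alpha+b\mathbf 1=(AM_i)_i$ and $\sum\alpha_i=0$. Thus $\alpha$ converges, and $(w_1,w_2)$ has the same limit as $\sum\alpha_i(M_i,aY_i)$.

This limit $\bar w$ is the ridge solution, with intercept, on the two features $(M_i,aY_i)$ with penalty $2n\lambda:=\Lambda+\beta^2(1-\delta^2)$. So $\bar w=(\Sigma+\lambda I)^{-1}\Sigma(A,0)^\top$, where the empirical covariance $\Sigma$ has $\Sigma_{11}\le a^2=\Sigma_{22}$ and $\mathbb E\Sigma_{12}=a^2/2$. Since $\det(\Sigma+\lambda I)\le(a^2+\lambda)^2$,
$$|\bar w_2|\ge\frac{A\lambda|\Sigma_{12}|}{(a^2+\lambda)^2},\qquad A-\bar w_1\ge\frac{A\lambda}{a^2+\lambda}.$$
If $\delta^2<1/2$, then $\lambda=a^2$ and $\beta\,\mathbb E|\bar w_2|\ge AB/16$. If $\delta^2=1/2$, then $\lambda\ge a^2$ and $a(A-\bar w_1)/2\ge Aa/4\ge AB/16$. By Fatou's lemma, $\mathbb E\tau\ge AB/20$ for all large $d$. □

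## B Section 5.1 and 5.2 Proofs

*Proof of Proposition 2.* Each $P_t$ is a mixture of the groups, so $|R_t(f)-R(g)|\le L\,\mathbb E_{P_t}|f-g|\le L\tau$. This proves (i).

The mean $\mathbb E_{P_{vy}}g$ does not depend on $v$. So a student in (ii) has $|\langle w,\Delta_{vv'}\rangle|\le2\tau_0$, and hence $\|\Pi_\Delta w\|\le2\tau_0/\kappa$. Linear functions of norm at most $A'$ on inputs of norm at most $B'$ have Rademacher complexity at most $A'B'/\sqrt n$. Apply this to the two orthogonal components. □

For Theorem 1, we first bound the weight on the shortcut subspace (Lemma 1) and then the error within classes (Lemma 2). Fix $\theta\in\ker\Pi$ and $\Lambda\ge4B^2$. A pair from class $y$ has $\mathbb E(t_i-\langle\theta,x_i\rangle)^2=\frac12\operatorname{Var}(\varphi_\theta\mid Y=y)$. Therefore
$$\bar J:=\mathbb EJ(\theta)=N\sigma^2(\theta)+\Lambda\|\theta\|^2.$$

**Lemma 1.** $\displaystyle \mathbb E\|\Pi\hat w\|^2\le\frac{\bar J}\Lambda\min\Big\{\frac{B^2}\Lambda,\frac{6d}N\Big\}$.

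*Proof.* Write $x_i=z_i+s_i$ with $s_i=\Pi x_i$. Until the last line, we condition on all the $(z_i,t_i)$. By Assumption 1, the $s_i$ are then independent and centered, and identically distributed within each class.

*Step 1: comparison with an invariant fit.* Let $u$ minimize $J$ over $\ker\Pi$, and put $r_i=t_i-\langle u,z_i\rangle$. These quantities are fixed by the conditioning. They satisfy $\sum r_iz_i=\Lambda u$ and $\sum r_i^2\le J(\theta)$. With $G=\Lambda I+\sum x_ix_i^\top$, the normal equations give
$$G(\hat w-u)=\sum r_ix_i-\Lambda u=\sum r_is_i.$$
Put $\delta_i=\langle\hat w-u,x_i\rangle$ and
$$D:=\langle\hat w-u,G(\hat w-u)\rangle=\Lambda\|\hat w-u\|^2+\sum\delta_i^2=\sum r_i\langle s_i,\hat w\rangle.$$
Then $\Lambda\|\Pi\hat w\|^2\le D\le\|\sum r_is_i\|^2/\Lambda$. Hence
$$\mathbb ED\le B^2J(\theta)/\Lambda. \tag{2}$$

*Step 2: leaving out one pair.* Assume now that $d<\infty$. Let $G_i=G-x_ix_i^\top$, and let $w_i$ be the fit without pair $i$. Neither depends on $s_i$. Define
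$$a_i=\langle s_i,G_i^{-1}s_i\rangle,\quad k_i=\langle s_i,G_i^{-1}x_i\rangle,\quad h_i=\langle x_i,G_i^{-1}x_i\rangle,\quad c_i=\langle z_i,G_i^{-1}z_i\rangle.$$
We have $h_i,c_i\le B^2/\Lambda\le1/4$. By Cauchy–Schwarz,
$$|k_i|\le\tfrac12\sqrt{a_i},\qquad |h_i-c_i|=|\langle s_i,G_i^{-1}(x_i+z_i)\rangle|\le\sqrt{a_i}. \tag{3}$$
Also, $k_i$ and $a_i$ have the same average over $s_i$.

The normal equations give $\hat w=w_i+G_i^{-1}x_i(r_i-\delta_i)$, and $\mathbb E\langle s_i,w_i\rangle=0$. With $Q=\sum r_i^2\,\mathbb Ea_i$, we obtain
$$\mathbb ED=Q-\mathbb E\sum r_ik_i\delta_i\le Q+\tfrac12\sqrt{Q\,\mathbb ED}\le Q+\tfrac14(Q+\mathbb ED).$$
So $\mathbb ED\le5Q/3$.

*Step 3: bounding each $\mathbb Ea_i$.* By the Sherman–Morrison formula,
$$\sum_i\frac{k_i}{1+h_i}=\sum_i\langle\Pi x_i,G^{-1}x_i\rangle=\operatorname{tr}\big(\Pi(I-\Lambda G^{-1})\big)\le d.$$
By (3),
$$\frac{k_i}{1+h_i}=\frac1{1+c_i}\Big(k_i-\frac{k_i(h_i-c_i)}{1+h_i}\Big)\ge\frac{k_i-a_i/2}{1+c_i}.$$
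Since $c_i$ does not depend on $s_i$, the right side has expectation at least $\frac25\mathbb Ea_i$. Thus $\sum\mathbb Ea_i\le5d/2$.

For any $i,j$ we have $G_j\preceq G\preceq\frac54G_i$, so $G_i^{-1}\preceq\frac54G_j^{-1}$. If $i$ and $j$ belong to the same class, then $s_i$ and $s_j$ have a common covariance $\Sigma$, and
$$\mathbb Ea_i=\mathbb E\operatorname{tr}(\Sigma G_i^{-1})\le\tfrac54\,\mathbb E\operatorname{tr}(\Sigma G_j^{-1})=\tfrac54\,\mathbb Ea_j.$$
Averaging over the $N$ such $j$ gives $\mathbb Ea_i\le25d/(8N)$. Hence
$$\mathbb ED\le\frac{125\,d}{24\,N}\sum r_i^2\le\frac{6d}NJ(\theta). \tag{4}$$
Take unconditional expectations in (2) and (4) to finish. □

**Lemma 2.** $\mathbb E\,\sigma^2(\hat w)\le25\bar J/(8N)$.

*Proof.* Add a fresh pair $(x_0,t_0)$ from class $y$. Let $J^+$ be the enlarged objective and $w^+$ its minimizer. The normal equations give
$$t_0-\langle\hat w,x_0\rangle=(1+\langle x_0,G^{-1}x_0\rangle)(t_0-\langle w^+,x_0\rangle),$$
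and the first factor is at most $5/4$. The $N+1$ pairs of class $y$ are exchangeable. Their squared residuals at $w^+$ sum to at most $J^+(w^+)\le J^+(\theta)$. Thus
$$\mathbb E(t_0-\langle\hat w,x_0\rangle)^2\le\frac{25}{16}\cdot\frac{\bar J+\sigma^2(\theta)}{N+1}\le\frac{25\bar J}{16N}.$$
For fixed $w$, the independence of $S$ and $(M,Z)$ given $Y$ implies $\mathbb E(t_0-\langle w,x_0\rangle)^2\ge\frac12\operatorname{Var}(\varphi_w\mid Y=y)$. Apply this with $w=\hat w$ and average over $y$. □

*Proof of Theorem 1.* Write $\varphi=\varphi_{\hat w}$. Let $\bar\varphi$ and $\bar S$ be the averages of $\varphi$ and $S$ over the two examples kept aside. In every group,
$$g(M)-\hat f(X)=(\varphi-\bar\varphi)-\langle\Pi\hat w,S-\bar S\rangle.$$
The law of $(M,Z)$ under $P_{vy}$ does not depend on $v$. Hence $\tau\le T+2B\|\Pi\hat w\|$, where $T=\max_y\mathbb E[|\varphi-\bar\varphi|\mid Y=y]$ and the expectation is over a test point.

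With moments again taken over the test point,
$$T^2\le\sum_y\mathbb E[(\varphi-\bar\varphi)^2\mid Y=y]=2\operatorname{Var}(\varphi)+2(\mathbb E\varphi-\bar\varphi)^2.$$
Given $\hat w$, the square $(\mathbb E\varphi-\bar\varphi)^2$ has mean $\sigma^2(\hat w)/2$. Assumption 2 and Lemma 2 now give
$$\mathbb ET^2\le\frac3\gamma\,\mathbb E\sigma^2(\hat w)\le\frac{75\bar J}{8\gamma N}.$$

Both choices of $\Lambda$ are at least $4B^2$ and at least $4B^2\min\{\gamma d,\sqrt{\gamma n}\}$. Lemma 1 therefore gives
$$\mathbb E(2B\|\Pi\hat w\|)^2\le\frac{\bar J}N\min\Big\{\frac{4B^4N}{\Lambda^2},\frac{24dB^2}\Lambda\Big\}\le\frac{6\bar J}{\gamma N}.$$
Since $(\sqrt{75/8}+\sqrt6)^2<31$, Minkowski's inequality yields
$$\mathbb E\tau^2\le\frac{31\bar J}{\gamma N}=\frac{31\sigma^2(\theta)}\gamma+\frac{31\Lambda\|\theta\|^2}{\gamma N}.$$
Substitute $\Lambda$ and use $N\ge n/4$. □

*Proof of Corollary 1.* Symmetrization and contraction within each class give $\mathbb ER(\hat g)-R^*\le2LAB/\sqrt n$. Condition on $\hat g=\langle\hat\beta,\cdot\rangle$ and take $\theta=W^\top\hat\beta$. Then $\Pi\theta=0$, $\|\theta\|\le A$ and $\sigma(\theta)=0$, so $\mathbb E\tau\le AB\sqrt{500\rho}$.

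By Proposition 2(i), the positive part is at most $R(\hat g)-R^*+L\tau$. Finally, $\rho\ge1/n$ and $2+\sqrt{500}<25$. □

## C Section 5.3 Proofs

Each construction draws a random instance with balanced labels and teacher $g=AM$. The law of $(M,Y)$ is not random. We then find a target on which the features look independent of the label, given the sample $\mathcal D$. This target may depend on $\mathcal D$, because $\tau$ is a supremum over all groups. Put $\mu=\mathbb E[Yg(M)]$.

**Lemma 3.** *Let $E$ be an event determined by the instance and $\mathcal D$. On $E$, let a target $P_t$ be chosen as a function of them. Suppose that a test point $(X,Y)\sim P_t$ has $X$ independent of $Y$, conditionally on $\mathcal D$ and $E$ only. Then, averaging over the instance, every learner has $\mathbb E\tau\ge\Pr(E)\mu$. If $\mathbb Eg^2\le2\mu$, then under the logistic loss it also has*
$$\mathbb E\big(\sup_tR_t(\hat f)-R(g)\big)_+\ge\Pr(E)\mu/4.$$

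*Proof.* Given $E$, the test label is a uniform sign independent of $\hat f(X)$. For the first claim we may assume $\mathbb E\tau<\infty$, and then
$$\mathbb E\tau\ge\mathbb E[1_E\,Y(g(M)-\hat f(X))]=\Pr(E)\mu.$$
By convexity, the expected logistic loss of $\hat f$ given $E$ is at least $\log2$. The inequality $\log(1+e^{-t})\le\log2-t/2+t^2/8$ gives $R(g)\le\log2-\mu/4$. □

### C.1 One shortcut

Let $e_+,e_-$ be orthonormal and let $\omega$ be a uniform sign. Set
$$X=Me_\omega+Ve_{-\omega},\qquad |V|\le B/2.$$
Put $p=1/(4n)$ and $a=B/(8\sqrt{\gamma n})$. Let $M=aY$ with probability $1-p$, and $M=\pm B/2$ with probability $p/2$ each. In the source, $V=aY$.

Every $\varphi_w$ is a multiple of $M$. The within-class variance of $M$ is at least $pB^2/4=4\gamma a^2$, and its between-class variance is at most $a^2$. Assumption 2 follows, because $1+1/(4\gamma)\le1/\gamma$.

Let $E$ be the event that all $M_i=aY_i$, so $\Pr(E)\ge1/2$. On $E$ we have $X_i=aY_i(e_++e_-)$, and $\omega$ remains uniform.

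Let $F_y$ be the law of $M$ given $Y=y$, and choose the target $V\mid Y=y\sim F_{-y}$. Averaged over $\omega$, the law of $X$ given $Y=y$ is $\frac12(F_y\otimes F_{-y}+F_{-y}\otimes F_y)$. This does not depend on $y$. Since $\mu=(1-p)Aa\ge Aa/2$, Lemma 3 gives
$$\mathbb E\tau\ge\frac{AB}{32\sqrt{\gamma n}}. \tag{5}$$
If $AB\le1$, then $\mathbb Eg^2\le4A^2a^2\le2\mu$, so the risk bound applies as well.

### C.2 A hidden direction

The next two constructions share a setup. The feature space is $\mathbb Re_0\oplus\mathbb R^k$, and $u$ is uniform on the unit sphere of $\mathbb R^k$. Put $e=(e_0+u)/\sqrt2$ and $\Pi=I-ee^\top$, which has rank $k$.

Let $q=\gamma/3$. Let $M=aY$ with probability $1-q$ and $M=-aY$ otherwise, where $a\le B/8$ is chosen below. Set
$$X=Me+V+\zeta,\qquad V\perp e,\quad\|V\|\le B/4,$$
where $\zeta$ is independent noise. Since $\mathbb E\operatorname{Var}(Y\mid M)=4q(1-q)\ge\gamma$, Assumption 2 holds. Also $\mu\ge Aa/2$, and $\mathbb Eg^2\le2\mu$ if $AB\le1$.

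Put $V_0=aY(e_0-u)/\sqrt2$, which is orthogonal to $e$. Then
$$Me+V_0=\begin{cases}\sqrt2\,Me_0&\text{if }M=aY,\\ \sqrt2\,Mu&\text{if }M=-aY.\end{cases}$$
Let $m$ count the examples of the second kind. By Markov's inequality, $\Pr(m>4\gamma n)\le1/6$.

**Lemma 4.** *Let $U\subseteq\mathbb R^k$ be a subspace determined by $\mathcal D$. Suppose that the posterior of $u$ is invariant under the reflection that fixes $U$ and negates $U^\perp$. Let $u_\perp$ be the component of $u$ in $U^\perp$. Then the hypothesis of Lemma 3 holds with*
$$E=\{\|u_\perp\|^{-2}\le B^2/(32a^2)\}.$$

*Proof.* Put $h=\sqrt2\,u_\perp/\|u_\perp\|^2$. Then $\langle h,e\rangle=1$, so $h-e\perp e$. On $E$ we have $a\|h-e\|\le a\|h\|\le B/4$.

Choose the target $V=M'(h-e)$, where $M'$ is an independent copy of $M$ given $Y$. Then
$$X=(M-M')e+M'h+\zeta.$$
Each of the two outcomes with $M\ne M'$ has probability $q(1-q)$ under either label. When $M=M'$, we have $X=\pm ah+\zeta$. The law of $h$ given $\mathcal D$ and $E$ is symmetric, so both signs give the same law. □

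### C.3 Many shortcuts and a linear teacher

Take $k=73n$, $\zeta=0$ and $a^2=B^2/(512\sqrt{\gamma n})$. In the source, let $V=V_0+\xi$, where $\xi$ is drawn independently and uniformly from the sphere of radius $B/8$ in $\mathbb R^k\cap u^\perp$. The $\mathbb R^k$-components of the examples are $b_iu+\xi_i$, where $\|b\|^2=2a^2m$. Let $U$ be their span.

We first check the hypothesis of Lemma 4. The law of $(u,\mathcal D)$ is invariant under the orthogonal group of $\mathbb R^k$. So we may write it as $(Ou^0,O\mathcal D^0)$, with $O$ Haar distributed and independent of $(u^0,\mathcal D^0)$. Multiply $O$ on the right by the reflection associated with $\mathcal D^0$. This preserves the joint law, leaves $\mathcal D$ unchanged and reflects $u$, as required.

We use the following bound (Davidson & Szarek, 2001, Theorem II.13). With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $k_1\times k_2$ matrix with $k_1\ge k_2$ lie within $\sqrt{k_2}+t$ of $\sqrt{k_1}$.

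Take $k_1=k-1\ge72n$, $k_2=2n$ and $t=\sqrt{2n}$. With probability at least $0.9$, the ratio of the smallest singular value to the largest is at least $1/2$. The $\xi_i$ are distributed as the columns rescaled to length $B/8$, and no column is longer than the largest singular value. On this event, $\|\sum\alpha_i\xi_i\|\ge B\|\alpha\|/16$ for all $\alpha$. Therefore
$$\|u_\perp\|^2=\min_\alpha\Big\{(1-\langle\alpha,b\rangle)^2+\Big\|\sum\alpha_i\xi_i\Big\|^2\Big\}\ge\frac1{1+256\|b\|^2/B^2}.$$
If also $m\le4\gamma n$, then $\|u_\perp\|^{-2}\le1+4\sqrt{\gamma n}\le16\sqrt{\gamma n}=B^2/(32a^2)$. Thus $\Pr(E)\ge1/2$, and Lemmas 3 and 4 give
$$\mathbb E\tau\ge\frac{Aa}4\ge\frac{AB}{91\,(\gamma n)^{1/4}}. \tag{6}$$
The risk bound also applies when $AB\le1$.

*Proof of Theorem 2(b).* If $d\le1/\gamma$, then $\rho\le2/(\gamma n)$ and we use (5). If $d\ge73n$, then $\rho\le2/\sqrt{\gamma n}$ and we use (6). The risk bounds follow in the same way. In each case, some instance is at least as hard as the average. □

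### C.4 Every dimension

*Proof of Theorem 2(a).* The instances in (5) have $\sigma(Ae_\omega)=0$, so $\rho'\ge1/(1024\gamma n)$. Put $k=\lfloor\min\{d,\sqrt{n/\gamma}\}\rfloor\le n$. If $k<2$, then $\rho\le3/(\gamma n)$ and we are done. Otherwise it suffices to show that $\rho'\ge c'k/(Cn)$ for a universal $c'>0$.

Use the setup of C.2 with source $V=V_0$ and
$$\epsilon=\frac{10^{-5}}{128\,C},\qquad a^2=10^{-5}\,\frac{\epsilon B^2k}n,\qquad \nu=\frac{\epsilon^2\gamma B^2k}n.$$

*Gaussian noise.* First let $\zeta\sim\mathcal N(0,\nu I_{k+1})$, ignoring the bound on $\|X\|$. Let $T$ be the $\mathbb R^k$-component of $\sum_{i:M_i=-aY_i}\operatorname{sign}(M_i)X_i$. The likelihood of $u$ is proportional to $\exp(\sqrt2a\langle T,u\rangle/\nu)$, so Lemma 4 applies with $U=\operatorname{span}(T)$.

Given $u$ and $m\ge1$, we have $T\sim\mathcal N(\sqrt2amu,\,m\nu I_k)$. Hence
$$\|u_\perp\|^{-2}=\frac{\|T\|^2}{\|T-\langle T,u\rangle u\|^2}=1+\frac{(a\sqrt{2m/\nu}+\eta)^2}{\chi},$$
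where $\eta\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{k-1}$. If $m=0$, then $\|u_\perp\|=1$.

We have $\Pr(\eta^2>4)\le0.05$. The Chernoff bound gives $\Pr(\chi<k/200)\le(\exp(1)/100)^{(k-1)/2}\le0.17$. Combining these with the bound on $m$, with probability at least $1/2$,
$$\|u_\perp\|^{-2}\le801+\frac{3200\,\gamma na^2}{\nu k}=801+\frac{0.032\,n}{\epsilon k}\le\frac{3125\,n}{\epsilon k}=\frac{B^2}{32a^2}.$$
So $\Pr(E)\ge1/2$.

Clip $\hat f$ to $[-Aa,Aa]$, which cannot increase $\tau$. Put $\Psi=1_E\,Y(g(M)-\hat f(X))$, evaluated at the test point of Lemma 4. Then $|\Psi|\le2Aa$ and $\mathbb E\Psi=\Pr(E)\mu\ge Aa/4$.

*Truncation.* Now condition each of the components $\Pi\zeta$ and $(I-\Pi)\zeta$ to have norm at most $B/4$. They remain independent and $\|X\|\le B$, so this defines an instance. Moreover $\sigma^2(Ae)\le A^2\nu$.

Couple the two models by redrawing a component only when it is too large. The noise of a given example changes with probability at most
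$$\Pr(\|\zeta\|>B/4)\le2^{(k+1)/2}\exp\Big(-\frac{B^2}{64\nu}\Big)\le\exp(-15\sqrt n),$$
where we used $k\le\sqrt{n/\gamma}$ and $\epsilon\le1/32$. Define $E$, the target and $\Psi$ by the same formulas in both models. There are $2n+1$ examples, counting the test point. In the truncated model, therefore,
$$\mathbb E\tau\ge\mathbb E\Psi\ge\frac{Aa}4-4Aa(2n+1)\exp(-15\sqrt n)\ge\frac{Aa}8.$$

*Conclusion.* The learner's guarantee with $\theta=Ae$ gives $a^2/64\le C\nu/\gamma+\rho'B^2$. Thus
$$\rho'\ge\frac kn\Big(\frac{10^{-5}\epsilon}{64}-C\epsilon^2\Big)=\Big(\frac{10^{-5}}{128}\Big)^2\frac k{Cn}.\qquad\square$$

### C.5 The mediator and the decomposition are needed

*Proof of Proposition 3.* (i) Use $X=Me_\omega+Ve_{-\omega}$ as in C.1. Given $Y$, let $M$ and $V$ be independent, each equal to $BY/2$ with probability $3/4$ and to $-BY/2$ otherwise. The law of $(X,Y)$ does not depend on $\omega$. So the target $V\mid Y=y\sim F_{-y}$ satisfies Lemma 3 with $\Pr(E)=1$ and $\mu=AB/4$.

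(ii) Let $V$ be uniform on $\{\pm1\}^d$. Let $M=BY$ with probability $3/4$ and $M=-BY$ otherwise. Set $X=Me_+$ when $V\ne\mathbf 1$ and $X=\omega Me_-$ when $V=\mathbf 1$. Here we take the teacher $g=AM/\sqrt2$, which equals $\langle\theta,X\rangle$ for $\theta=A(e_++\omega e_-)/\sqrt2$.

With probability at least $1-2n2^{-d}\ge1/2$, the sample misses $V=\mathbf 1$, and $\omega$ remains uniform. A test point with $V=\mathbf 1$ and a uniform label then has $X$ independent of the symmetric variable $M$. Its expected disagreement is at least $AB/\sqrt2$. Hence $\mathbb E\tau\ge AB/(2\sqrt2)\ge AB/4$. □
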